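# Accumulative Influence in Separable Gaussian Logistic Regression: A Uniform Error Bound and an $n^{-1/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based influence estimators predict how deleting a training example changes the parameters learned by SGD. Shi et al. add a sample-Hessian correction to the standard estimator, SGD-IE, and obtain ACC-SGD-IE. We ask how much this correction gains and whether higher derivatives can gain more. We study unregularized logistic regression with $n$ samples, noisy labels, and isotropic Gaussian features of dimension $\lceil\gamma n\rceil$, where $\gamma>1$. Training starts from zero and uses a small constant learning rate and any data-independent shuffling. Error is the root-mean-square parameter error over deletions, relative to the true effect.

With probability tending to one, the error of SGD-IE tends to $1$ as training continues. The error of ACC-SGD-IE is $\widetilde O(n^{-1/4})$ for all numbers of epochs simultaneously, and $\widetilde O(n^{-1/2})$ for polynomially many. Higher derivatives cannot improve the uniform exponent. Every estimator that accumulates derivatives of bounded order along the recorded trajectory, with subpolynomially growing coefficients, has error $\Omega(n^{-1/4})$ in the limit of many epochs.

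## I. Introduction

Data cleansing and data selection need to know what each training example contributes to a model. *Leave-one-out (LOO) influence* measures this by comparing training with and without the example. Because retraining is expensive, the comparison is usually estimated from one recorded run.

Influence functions [1] make this estimate at a minimizer. SGD-IE [2] instead differentiates the training trajectory with respect to a sample's weight. Shi et al. [3] observed that this derivative misses an interaction between repeated deletions of the same sample. Their estimator, ACC-SGD-IE, restores the interaction by propagating with the curvature of the retained batch.

Their analysis leaves the size of the gain open. The closed-form non-convex bounds grow exponentially with the total learning rate. The strongly convex bounds have the same order in the batch size for both estimators. Yet in one of their logistic-regression experiments the error reduction grows from 1% to 86% during training. The remaining error is a Taylor remainder, which suggests that higher derivatives could reduce it further.

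We study three questions. *How large can the gain from the correction be? Does the corrected estimate stay accurate however long training runs? Can a higher-order correction do better?* We answer them for overparameterized logistic regression with Gaussian features and noisy labels (Assumption 1). In this model there is no minimizer, the curvature tends to zero, and deletion effects grow without bound. Our contributions, which hold with probability $1-o(1)$, are as follows.

- ❶ ***The size of the cross-epoch bias.*** The relative error of SGD-IE tends to $1$. After a large enough polynomial number of epochs it exceeds $0.99$, while that of ACC-SGD-IE is $\widetilde O(n^{-1/2})$ (Theorem 1).
- ❷ ***A bound for all horizons.*** The relative error of ACC-SGD-IE is $\widetilde O(n^{-1/4})$ uniformly in the number of epochs (Theorem 1).
- ❸ ***A matching barrier.*** Every finite-order trajectory estimator (Section IV) has relative error $\Omega(n^{-1/4})$ in the limit of many epochs (Theorem 2). For the worst error over all horizons, ACC-SGD-IE is therefore optimal in this class up to logarithmic factors.

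## II. Related Work

### A. Influence Estimation and Approximate Leave-One-Out

The ACC-SGD-IE recursion also appears as iterative approximate cross-validation in Luo, Ren and Barber [4]. They prove time-uniform bounds assuming strong convexity along the trajectory. Rad and Maleki [5] analyze a Newton step at a minimizer in proportional dimension, under curvature assumptions. Rubinstein and Hopkins [6] prove matching upper and lower bounds for Newton steps and influence functions in Gaussian logistic regression of dimension much smaller than $\sqrt n$. None of these results covers unregularized training on separable data.

Tan and Bellec [7] and Han and Xu [8] estimate test error along high-dimensional iterates. Higher-order expansions in the sample weights are developed in [9], [10] under regularity or stability assumptions. We know of no earlier bound on trajectory-based LOO error that is uniform over all epochs on separable data, and no lower bound there for corrections of every order.

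### B. Separable Data and Proof Techniques

On separable data, gradient descent and SGD grow logarithmically along the maximum-margin vector [11], [12]. Byrd and Lipton [13] observed that the effect of sample weights fades in this regime, which is the intuition behind our result on SGD-IE. The span rule [14], [15] predicts a deletion from a support vector machine by keeping the other support vectors fixed. We use a variant of that direction and account for changes in the support set.

We also borrow the cavity method of comparing with a run that omits one sample [16], the self-concordance of the logistic loss [17], and the comparator and dual mirror-descent arguments of Ji and Telgarsky [18], [19]. The two Lyapunov functions in Appendix D are the standard ones for entropic mirror descent and symmetric Lotka–Volterra systems. The main new steps are the bounds on individual dual variables, the faster rates that they imply, and the control of samples whose curvature changes sharply after a deletion.

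## III. Preliminaries

**Assumption 1.** Fix $\gamma>1$, $\rho\in(0,1/2]$ and $\eta\in(0,1/4]$.

- The $n$ records $z_j$ are i.i.d. Their features have law $N(0,I_p/p)$ with $p=\lceil\gamma n\rceil$. Given the features, each label $\pm1$ has probability at least $\rho$. The label law is otherwise arbitrary.
- The loss is $L(z_j,\theta)=\ell(x_j^\top\theta)$, where $\ell(m)=\log(1+e^{-m})$ and $x_j$ is the feature vector multiplied by its label.
- Each epoch partitions the records into batches $Z^i$ of size $M$. The schedule is arbitrary but independent of the data. Training starts at $\theta^0=0$ with learning rate $\alpha=\eta M$.

Constants $c,C>0$ depend only on $\gamma,\rho,\eta$, and $n$ is large. **We write $A\lesssim B$ for $A\le C(\log n)^C B$.** Vector norms are Euclidean.

### A. SGD and SGD-Influence

With $\psi(m)=\eta/(1+e^m)$, the update is
$$\theta^{i+1}=\theta^i+\sum_{j\in Z^i}\psi(x_j^\top\theta^i)\,x_j .$$
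As in [3], the deletion run $\theta_k^i$ omits the term $j=k$ and keeps the schedule and batch denominator. The SGD-Influence is $\Delta\theta_k^i=\theta_k^i-\theta^i$.

### B. Estimators and Relative Error

ACC-SGD-IE starts at zero and follows
$$v_k^{i+1}=v_k^i+\sum_{j\in Z^i\setminus\{k\}}\psi'(x_j^\top\theta^i)(x_j^\top v_k^i)\,x_j-\mathbb I(k\in Z^i)\,\psi(x_k^\top\theta^i)\,x_k. \tag{1}$$
SGD-IE uses the same recursion with the sum over all of $Z^i$. After $T$ epochs, that is $N=Tn/M$ updates, the relative error of an estimator is
$$\mathrm{Err}(T)=\left(\frac{\sum_k\|v_k^N-\Delta\theta_k^N\|^2}{\sum_k\|\Delta\theta_k^N\|^2}\right)^{1/2}.$$
This is the parameter RMS error of [3], normalized so that predicting no change has error $1$.

## IV. Finite-Order Trajectory Estimators

We now describe the improvements of (1) that the lower bound covers.

**Definition.** Fix the data and schedule. A *finite-order trajectory estimator* has $v_k^0=0$ and, for some finite $r$,
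$$v_k^{i+1}-v_k^i=\sum_{j\in Z^i}\sum_{m=1}^{r}\nabla^mL(z_j,\theta^i)\,[A^i_{k,j,m}].$$
Here $A^i_{k,j,m}$ is a tensor of order $m-1$ whose norm is $O(i^\epsilon)$ as $i\to\infty$, for every $\epsilon>0$. The order $r$, the tensors and the implied constants may depend on the entire dataset.

In our model the linear transitions are non-expansive, and each derivative of the loss is $O(1/t)$ in epoch $t$ (Lemmas 1 and 5). This gives three families of examples.

1. SGD-IE, ACC-SGD-IE and the partial corrections tested in [3] have iterates $O(\log i)$, so they belong to the class.
2. Every Taylor polynomial in the target's weight belongs to the class. Each weight derivative obeys the SGD-IE recursion with an input bounded by $O(1/t)$ times a polynomial in the lower derivatives. By induction it grows polylogarithmically.
3. One can extend (1) by expanding each retained gradient to any fixed degree around $\theta^i$. If $\sup_T\mathrm{Err}(T)<\infty$, the iterates are $O(\log t)$ at the ends of epochs, and hence within epochs. So this estimator either belongs to the class or has unbounded error.

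## V. Error Analysis and Comparison

### A. Sources and propagation of estimation error

We first describe the mechanism informally. Let $w$ and $w^{-k}$ be the maximum-margin vectors before and after deletion. The true effect is asymptotically $(w^{-k}-w)\log T$. In SGD-IE the target's own Hessian acts as a restoring force and suppresses this growth. ACC-SGD-IE removes that force.

A deletion also moves the other samples by about $n^{-1/2}$ relative to the margin of $w$. About $\sqrt n$ non-support vectors lie this close to the margin, and some become support vectors with coefficients of order $n^{-1/2}$. Together they contribute a vector of norm about $n^{-1/4}$. On the recorded run all their derivatives are summable over time, so a finite-order estimator misses this contribution.

### B. Error bounds for separable training

**Theorem 1 (Uniform error comparison).** *Under Assumption 1, with probability $1-o(1)$ as $n\to\infty$, the following hold simultaneously for all $T\ge1$.*

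(a) $\mathrm{Err}_{\rm ACC}(T)\lesssim n^{-1/4}$.

(b) *If $\log T\le n^{1/5}$, then* $\mathrm{Err}_{\rm ACC}(T)\lesssim\sqrt{\log(T+1)/n}$.

(c) *If $T\ge n^{20}$, then* $|\mathrm{Err}_{\text{SGD-IE}}(T)-1|\le C(\log n+\sqrt{\log T})/\log T$.

**Theorem 2 (Finite-order barrier).** *Under Assumption 1, with probability $1-o(1)$, every finite-order trajectory estimator satisfies*
$$\liminf_{T\to\infty}\mathrm{Err}(T)\ge c\,n^{-1/4}.$$
*The constant does not depend on the order of the estimator.*

**Interpretation.** The two theorems give
$$c\,n^{-1/4}\le\sup_{T\ge1}\mathrm{Err}_{\rm ACC}(T)\le C(\log n)^C\,n^{-1/4}.$$
One Hessian term thus turns an estimator that eventually misses the whole deletion effect into one that is accurate at every horizon. Further derivatives can improve this uniform guarantee by at most a polylogarithmic factor. For comparison, the closed-form bound of [3] is exponential in $nT$ in this model.

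## VI. Limitations and Discussion

The results concern linear models with isotropic Gaussian features and $p/n>1$. They measure parameter error averaged over targets. We prove nothing about rankings or neural networks, and we report no experiments.

The barrier concerns very long training. By Theorem 1(b), it does not appear within polynomially many epochs, where higher-order corrections may still help. It also applies only to the class of Section IV. A method that evaluates gradients away from the recorded trajectory can avoid it, as retraining does. We have not optimized the logarithmic factors or the threshold $n^{20}$.

## VII. Conclusions and Future Work

Under Assumption 1, the worst relative error of ACC-SGD-IE over all horizons is $n^{-1/4}$ up to logarithms, and no finite-order trajectory estimator has a better exponent. It remains open whether the rate in Theorem 1(b) is tight, and whether the same exponent holds for separable data with $p\le n$.

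# Appendix

Appendix A gives conventions and a propagation bound. Appendix B treats maximum-margin geometry. Appendix C reduces late training to a flow, and Appendix D proves convergence rates for it. Appendices E and F prove the two theorems.

## A. Conventions and Propagation

A *sub-dataset* is the training set with a bounded number of records deleted, trained with the masked schedule. Five deletions suffice throughout. Definitions and lemmas apply to each sub-dataset. Once a target $k$ is fixed, a superscript $\circ$ marks the object obtained by also deleting $k$. Such objects are independent of $x_k$.

Let $X$ have rows $x_j^\top$ and put $K=XX^\top$. Signs do not change singular values. The Gaussian singular-value bounds [20] therefore give, with probability $1-2e^{-cn}$,
$$\kappa I\preceq K\preceq 4I,\qquad \kappa=(1-\gamma^{-1/2})^2/4. \tag{2}$$
This passes to sub-datasets. For $v=\sum_jv_jx_j$, it makes $\|v\|$, $\|(v_j)_j\|$ and $\|Xv\|$ comparable. Let $x_j^*$ be the dual basis of the $x_j$ in their span.

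The density of $x_k$ lies between $2\rho$ and $2$ times that of $N(0,I_p/p)$. Thus, for $v$ independent of $x_k$,
$$|x_k^\top v|\le\|v\|\log n/\sqrt n \tag{3}$$
except with probability $4e^{-(\log n)^2/2}$. We use (3) for polynomially many vectors. We also use it for polynomially many $n^{O(1)}$-Lipschitz families indexed by one or two times in $[0,\sqrt n]$. A grid covers these with additive error $n^{-2}$. We work on the event that (2) and all these bounds hold.

Consider a recursion or differential equation
$$\dot v=-\sum_lc_l(x_l^\top v)x_l+\sum_lf_lx_l+b,\qquad c_l>0. \tag{4}$$
In discrete time, $\dot v$ is the increment, the sums run over a subset of the batch, $c_l\le1/4$, and $\int$ means summation over updates. We call the $c_l$ *slopes*. The *cost* of the input $\sum_lf_lx_l+b$ is $(\int\sum_lf_l^2/c_l)^{1/2}+\int\|b\|$.

**Lemma 1 (Propagation).** *For (4), the quantity $(\|v\|^2+\int\sum_lc_l(x_l^\top v)^2)^{1/2}$ is at most the initial norm plus the cost. This also holds for a discrete phase followed by a continuous one.*

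*Proof.* Take $b=0$ and write $y_l=x_l^\top v$. By (2) and $4\le1/c_l$, a discrete step increases $\|v\|^2$ by at most
$$\sum_l\big[-2(c_ly_l-f_l)y_l+(c_ly_l-f_l)^2/c_l\big]=\sum_l\big[f_l^2/c_l-c_ly_l^2\big].$$
In continuous time the squared term is absent, so the same bound holds. To include $b$, regard each injection as a new initial value and use linearity and Minkowski's inequality. ∎

## B. Maximum-Margin Geometry

Let $w$ minimize $\|w\|$ subject to $Xw\ge\mathbf 1$. Write $w=\sum_j\lambda_jx_j$ and $\pi_j=x_j^\top w-1$. Optimality gives $\lambda_j,\pi_j\ge0$ and $\lambda_j\pi_j=0$. By (2), $\|w\|^2$ and $\|\lambda\|^2$ lie in $[cn,Cn]$. Define the support $S=\{j:\lambda_j>0\}$ and the *gaps* $\xi_j=1-x_j^\top w^{-j}$, where $w^{-j}$ omits record $j$.

**Lemma 2 (Gaps).** *We have*
$$\pi_k=(-\xi_k)_+,\qquad (\xi_k)_+/4\le\lambda_k\le(\xi_k)_+/\kappa,\qquad \sqrt\kappa\,\lambda_k\le\|w-w^\circ\|\le2\lambda_k.$$
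*With probability $1-o(1)$, all sub-datasets also satisfy $n^{-10}\le|\xi_j|\lesssim1$, $\;|\xi_j-\xi_j^\circ|\lesssim n^{-1/2}$, and*
$$\#\{j:|\xi_j|\le\delta\}\lesssim n\delta\qquad(\delta\ge n^{-1/2}). \tag{5}$$

*Proof.* If $\xi_k\le0$, then $w=w^\circ$ and $\lambda_k=0$. Otherwise constraint $k$ is active, $x_k^\top(w-w^\circ)=\xi_k$, and
$$\max(\kappa\lambda_k^2,\xi_k^2/4)\le\|w-w^\circ\|^2=\lambda_k\xi_k+\sum_{l\ne k}(\lambda_l-\lambda_l^\circ)(\pi_l-\pi_l^\circ)\le\lambda_k\xi_k .$$
This proves the first display. Applying (3) to $w^{-j}$, and then to $w^{-j}-w^{-jk}$, gives the two upper bounds on gaps.

Given the other records, $\xi_j$ has density at most $C$ whenever $\|w^{-j}\|^2\ge cn$. A union bound gives $|\xi_j|\ge n^{-10}$. For the full dataset, Markov's inequality bounds the count in (5) by $n\delta\log^2n$ at all dyadic $\delta\in[n^{-1/2},1]$, with failure probability $O(1/\log n)$. The bound on $|\xi_j-\xi_j^\circ|$ transfers (5) to sub-datasets. ∎

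We work on this event from now on.

**Lemma 3 (Deletion direction).** *For each $k$ there is a vector $d$ with $x_k^\top d=(\xi_k)_+$ and*
$$\lambda_kx_k-d=\sum_{l\in S^\circ}\phi_lx_l+r_k,\qquad|\phi_l|\lesssim\frac{\lambda_k}{\sqrt n},\qquad\|r_k\|\lesssim\frac{\lambda_k}{n^{1/4}}.$$
*For $l\neq k$ we have $|x_l^\top d|\lesssim\lambda_k/\sqrt n$, and $x_l^\top d=0$ unless $\pi_l,\pi_l^\circ\ge n^{-1/2}$.*

*Proof.* If $k\notin S$, take $d=0$. Otherwise let $\sum_{l\in S^\circ}\phi_lx_l$ be the projection of $\lambda_kx_k$ onto the span of these vectors, and let $z$ be the orthogonal part. By (3), all $|\phi_l|$ and $|x_l^\top z|$ with $l\ne k$ are at most $\epsilon=C\lambda_k\log n/\sqrt n$.

Write $e=w-w^\circ-z=\sum_{l\ne k}e_lx_l$.

- If $l\in S^\circ$, then $x_l^\top e=\pi_l$ and $e_l\,x_l^\top e=\pi_l(\phi_l-\lambda_l^\circ)$.
- If $l\notin S^\circ$, then $e_l=\lambda_l$ and $e_l\,x_l^\top e=\lambda_l(-x_l^\top z-\pi_l^\circ)$.

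Each product is at most $\epsilon(|e_l|+|x_l^\top e|)$, and it is positive only if $|\xi_l^\circ|\le4\epsilon$. By (5) there are $\lesssim\sqrt n$ such indices. The products sum to $\|e\|^2$, so Cauchy–Schwarz gives $\|e\|\lesssim\lambda_kn^{-1/4}$.

Let $W$ contain the $l\notin S^\circ\cup\{k\}$ with $\min(\pi_l,\pi_l^\circ)<n^{-1/2}$. Lemma 2 gives $|W|\lesssim\sqrt n$. The vector $d=z+(x_k^\top e)x_k^*-\sum_{l\in W}(x_l^\top z)x_l^*$, with $r_k=z-d$, has the stated properties. ∎

## C. Reduction to a Flow

Fix $k$. Put $u=\theta-\theta^\circ=-\Delta\theta_k$, and let $\tilde u$ be the negative of the ACC-SGD-IE estimate. Both obey (4) over $l\ne k$, with input $\psi(x_k^\top\theta^i)x_k$ at the visits to $k$. Their slopes are secant and tangent slopes of $-\psi$, respectively.

Let $a_k(T)$ be the sum of these input weights over $T$ epochs. It is the coefficient of $x_k$ in both $\theta^N$ and $u^N$, so
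$$\sqrt\kappa\,a_k(T)\le\|u^N\|\le2a_k(T). \tag{6}$$

**Lemma 4 (Early training).** *For $i\le N$, $\|\theta^i\|\le C\sqrt n\log(T+1)$. Also $a_k(n^{80})\lesssim1$ for all $k$, and $\|a(1)\|\ge\sqrt n/\log n$.*

*Proof.* Let $L_i$ be the summed loss of batch $i$. It is convex, and $\|\nabla L_i\|^2\le4L_i$. With $\bar\theta=w\log T$, this gives
$$\|\theta^{i+1}-\bar\theta\|^2\le\|\theta^i-\bar\theta\|^2-\eta L_i(\theta^i)+2\eta L_i(\bar\theta).$$
Each sample has loss at most $1/T$ at $\bar\theta$. Summing proves the first claim and
$$\sum_{i<N}L_i(\theta^i)\le Cn\log^2(T+1). \tag{7}$$

Now take $T=n^{80}$. An update with input weight $h$ increases $\|u\|^2$ by at most $2h\,x_k^\top(\theta^i-\theta^{\circ,i})+4h^2$. By (3), $|x_k^\top\theta^{\circ,i}|\lesssim1$. Since $me^{-m}\le e^{-m/2}$, we also have $h\,x_k^\top\theta^i\le2h\log T+1/T$. Summing over the visits to $k$ and using (6) gives $a_k^2\lesssim a_k+1$.

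At the first visit to $k$, $\theta^i$ is independent of $x_k$ and has norm at most $2\|a(1)\|$. If $\|a(1)\|<\sqrt n/\log n$, then (3) gives $a_k(1)\ge\psi(2)$ for every $k$, a contradiction. ∎

Use logarithmic time $s=\log t$. Starting from the SGD iterate after $n^{20}$ epochs, define
$$\vartheta'(s)=\sum_jq_j(s)x_j,\qquad q_j=\eta\,e^{\,s-x_j^\top\vartheta}.$$
Put $s_0=80\log n$.

**Lemma 5 (Late training).** *After every epoch $t\ge n^{20}$, the SGD iterate satisfies $\sum_j\eta e^{-x_j^\top\theta}\le4n/(\kappa t)$ and lies within $Cn^{-18}$ of $\vartheta(\log t)$. Also $\sum_jq_j\le4n/\kappa$. For $t\ge n^{80}$, the iterate $\tilde u$ lies within $n^{-16}\log t$ of any solution of*
$$\tilde u'=-\sum_{l\ne k}q_l(x_l^\top\tilde u)x_l+q_kx_k \tag{8}$$
*that starts within $Cn^{-18}$ of it at $s_0$.*

*Proof. Step 1: Bound the loss.* At the start of an epoch put $\epsilon_j=\eta e^{-x_j^\top\theta}$ and $E=\sum_j\epsilon_j$. Suppose $E\le n^{-17}$. By induction over the epoch, each margin moves by at most $8E$. The weight and slope used for sample $j$ are then both $\epsilon_j(1+O(E))$. The next value of $E$ is
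$$E-\epsilon^\top K\epsilon+O(E^3)\le E-\kappa E^2/(2n).$$
By (7), some epoch up to $n^{20}/2$ has summed loss at most $n^{-18}$, and so ends with $E\le n^{-17}$. From then on $1/E$ grows by at least $\kappa/(2n)$ per epoch, which proves the first bound. The flow preserves $\sum_j q_j\le4n/\kappa$ because $(\sum_jq_j)'=\sum_jq_j-q^\top Kq$.

*Step 2: Compare trajectories.* By these estimates, an SGD epoch started at $\vartheta(\log t)$ ends within $Cn^2/t^2$ of $\vartheta(\log(t+1))$. SGD updates are non-expansive, so these errors add up to at most $Cn^{-18}$.

*Step 3: Compare estimates.* Interpolate the epoch values of $\tilde u$ linearly in $s$. They have norm $O(ns)$ and change by $O(n^2s/t)$ within an epoch. The interpolant therefore obeys (8) with each $q_l$ multiplied by $1+O(n^{-18})$, plus an input of norm $O(n^3se^{-s})$. By Lemma 1, the solution of (8) has $\int\sum_lq_l(x_l^\top\tilde u)^2\le Cn^2s^2$. Apply Lemma 1 to the difference, placing the slope errors in the $f_l$ and the rest in $b$. The cost is $O(n^{-17}s)$. ∎

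For $s\ge s_0$ we now let $u=\vartheta-\vartheta^\circ$ and let $\tilde u$ solve (8). This changes $u(s_0)$ by $O(n^{-18})$. We add the same small vector to $\tilde u(s_0)$, so that $\tilde u-u$ has no jump. The vector $u$ obeys (8) with its slopes replaced by secant slopes, which lie between $q_l$ and $q_l^\circ$.

## D. Convergence of the Dual Variables

With the convention $0\log0=0$, define
$$\mathcal H=\sum_j\Big(\lambda_j\log\frac{\lambda_j}{q_j}-\lambda_j+q_j\Big),\qquad\mathcal F=\pi^\top q+\tfrac12(q-\lambda)^\top K(q-\lambda).$$
Since $(\log q)'=-\pi-K(q-\lambda)$, differentiation gives
$$\mathcal H'\le-\mathcal F,\qquad\mathcal F'=-4\|(\sqrt q\,)'\|^2. \tag{9}$$
Both functions are nonnegative and nonincreasing. Hence $\mathcal F(s)\le2\mathcal H(s/2)/s$.

### 1) First rates

**Lemma 6.** *For $s\ge s_0/4$, $\|\vartheta(s)-sw\|\le C\sqrt n\log(ns)$. Moreover, $\mathcal H\lesssim n/s$ on $[s_0/2,\sqrt n]$ and $\mathcal F\lesssim n/s^2$ on $[s_0,\sqrt n]$.*

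*Proof.* Fix an end time $\bar s$. Put $\bar\lambda_j=\lambda_j+1/\bar s$ and $z=\sum_j\log(\eta/\bar\lambda_j)x_j^*$. Using $q\log(\bar\lambda/q)\le\bar\lambda-q$,
$$\tfrac12\big(\|\vartheta-sw-z\|^2\big)'=\sum_j(q_j-\lambda_j)\Big(\log\frac{\bar\lambda_j}{q_j}-s\pi_j\Big)\le-\mathcal H+\frac n{\bar s}.$$
Integrate from $s_0/4$ and use Lemma 4. This bounds both $\|\vartheta(\bar s)-\bar sw\|^2$ and $\int\mathcal H$ by $Cn\log^2(n\bar s)$. Monotonicity gives the rates. ∎

### 2) Response to one deletion

The next two lemmas assume, for some $\beta\in\{2/3,1\}$, that
$$\mathcal F+\mathcal F^\circ\lesssim n\,s^{-3\beta}\quad\text{on }[s_0,\sqrt n]. \tag{10}$$
Lemma 6 proves this for $\beta=2/3$. Lemma 9 will improve it to $\beta=1$.

Let each $c_l$ lie between $q_l$ and $q_l^\circ$, and take $d$ from Lemma 3. If $v$ obeys (8) with slopes $c_l$, then $v-sd$ obeys (4) with input $\mathcal R+(q_k-\lambda_k)x_k$, where
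$$\mathcal R=\sum_{l\in S^\circ}\phi_lx_l+r_k-s\sum_{l\ne k}c_l(x_l^\top d)x_l.$$

**Lemma 7 (Residual cost).** *Assume (10). For $s\le\sqrt n$, the cost of $\mathcal R$ on $[s_0,s]$ is $\lesssim\lambda_ks^{3/2-\beta}$, and so is $(\int\sum_{l\neq k} c_l(s\,x_l^\top d)^2)^{1/2}$. If $\beta=1$ and $(\mathcal H+\mathcal H^\circ)(\sqrt n)\lesssim1$, the cost is $\lesssim\lambda_ks\,n^{-1/4}$ for all $s\ge\sqrt n$.*

*Proof.* Put $\delta=\min(s,\sqrt n)^{-\beta}$. Then $\delta\ge n^{-1/2}$ and $\mathcal F+\mathcal F^\circ\lesssim n\delta^3$ for all $s\ge s_0$.

*Step 1: Support vectors.* We claim that for $\tau\ge\delta$,
$$\#\{l\in S^\circ:c_l\le\tau\}\lesssim n\tau.$$
Lemma 2 bounds the number with $\min(\lambda_l,\lambda_l^\circ)\le2\tau$. Every other such index has $|q_l-\lambda_l|\ge\tau$ in one of the two runs, so there are at most $C(\mathcal F+\mathcal F^\circ)/\tau^2\lesssim n\tau$ of them.

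Put $r_k$ and the terms $\phi_lx_l$ with $c_l\le\delta$ into $b$. Then $\|b\|\lesssim\lambda_k\sqrt\delta$. For the other terms, a dyadic decomposition of the slopes gives $\sum\phi_l^2/c_l\lesssim\lambda_k^2$.

*Step 2: Non-support vectors.* The last sum in $\mathcal R$ involves only indices with $\pi_l,\pi_l^\circ\ge n^{-1/2}$. Its contribution to $\sum f_l^2/c_l$ is
$$\sum_lc_l(s\,x_l^\top d)^2\lesssim\frac{\lambda_k^2s^2}{n}\sum_l(q_l+q_l^\circ),$$
with sums over those indices. Splitting at $\pi_l=\delta$ and using (5) gives
$$\sum_{l\notin S}q_l\lesssim\mathcal F/\delta+\sqrt{n\delta\mathcal F}\lesssim n\delta^2,$$
and likewise for $q^\circ$. Up to time $s\le\sqrt n$, the total cost is therefore $\lesssim\lambda_k(s^{1-\beta/2}+s^{1/2}+s^{3/2-\beta})$. The last term dominates.

After time $\sqrt n$, (9) bounds the time integral of $\sum_l(q_l+q_l^\circ)$ by $\sqrt n\,(\mathcal H+\mathcal H^\circ)(\sqrt n)\lesssim\sqrt n$. The cost is then $\lesssim\lambda_k(\sqrt s+sn^{-1/4})\lesssim\lambda_ksn^{-1/4}$. ∎

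**Lemma 8 (Individual dual variables).** *Assume (10). For $s\in[s_0,\sqrt n]$,*
$$\Big|\int_{s_0}^s(q_k-\lambda_k)\Big|\lesssim1+\lambda_ks^{3/2-\beta}.$$
*If $k\in S$, the same bound holds for $|\log(q_k/\lambda_k)|$.*

*Proof.* Put $G(s)=x_k^\top(\vartheta^\circ-sw^\circ)$. We have $\|(\vartheta^\circ)'-w^\circ\|^2\le2\mathcal F^\circ$. So (3) and Lemma 6 give $|G(s_0)|\lesssim1$ and $|G'|\lesssim1/s$. Thus $G$ and its total variation are $\lesssim1$. Lemma 4 gives $\|u(s_0)\|\lesssim1$.

Suppose $k\in S$. Define
$$e=u-sd-\big(\log(\eta/\lambda_k)-G\big)x_k^*.$$
Lemma 2 gives $|\log\lambda_k|\lesssim1$, so $\|e(s_0)\|\lesssim1$. Since $x_k^\top d=\xi_k$, we have exactly $q_k=\lambda_k\exp(-x_k^\top e)$. Hence $q_k-\lambda_k=-c_kx_k^\top e$ for some $c_k>0$.

It follows that $e$ obeys (4), now including index $k$, with input $\mathcal R+G'x_k^*$. Lemmas 1 and 7 give $\|e\|\lesssim1+\lambda_ks^{3/2-\beta}$. This bounds the logarithm and also $\|u-sd\|$. For the integral, use
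$$q_k-\lambda_k=x_k^{*\top}\big[(u-sd)'-r_k\big],\qquad s\|r_k\|\lesssim\lambda_k\sqrt s.$$

If $k\notin S$, take $e=u-(\sup|G|+\log n)x_k^*$. Then $q_k=\epsilon(s)\exp(-x_k^\top e)$ with $0<\epsilon(s)\le1/n$. The same argument, with input $\epsilon(s)x_k$, gives $\|u\|\lesssim1$ and hence $\int q_k\lesssim1$. ∎

### 3) Improved rates

**Lemma 9.** *On $[s_0,\sqrt n]$, $\mathcal H\lesssim n/s^2$ and $\mathcal F\lesssim n/s^3$. Consequently all conclusions of Lemmas 7 and 8 hold with $\beta=1$.*

*Proof.* Lemma 8 with $\beta=2/3$ gives $|\log(q_j/\lambda_j)|\le R(1+\lambda_js^{5/6})$ for all $j\in S$, where $1\le R\lesssim1$. Fix a large constant $A$. Suppose $s\ge s_1:=\max(s_0,(AR)^6)$ and put $\delta=AR/s$. The bound becomes $R+\lambda_js/A$. We estimate each summand $\mathcal H_j$ of $\mathcal H$.

- If $\lambda_j\ge\delta$ and $q_j\ge\lambda_j/2$, then $\mathcal H_j\le(q_j-\lambda_j)^2/q_j\le(2s/A)(q_j-\lambda_j)^2$.
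- If $\lambda_j\ge\delta$ and $q_j<\lambda_j/2$, then $\mathcal H_j\le\lambda_j(R+\lambda_js/A)\le(8s/A)(q_j-\lambda_j)^2$.
- If $\pi_j\ge\delta$, then $\mathcal H_j=q_j\le(s/A)\pi_jq_j$.
- By (5), $\lesssim n/s$ indices remain. For these, $\mathcal H_j\le2R\delta+|q_j-\lambda_j|\le3R\delta+(s/A)(q_j-\lambda_j)^2$.

For $A$ large enough, summing gives $\mathcal H\le(s/3)\mathcal F+R'n/s^2$ with $R'\lesssim1$. By (9), $(s^3\mathcal H)'\le3R'n$. Since $s_1\lesssim1$, Lemma 6 controls the initial value at $s_1$ and all times in $[s_0/2,s_1]$. Integration gives $\mathcal H\lesssim n/s^2$, and the bound on $\mathcal F$ follows. The argument applies equally after one more deletion, so (10) holds with $\beta=1$. ∎

## E. Proof of Theorem 1

*Step 1: The true effects and SGD-IE.* For $T\ge n^{20}$, Lemma 5 shows that every entry of $X\theta^N=Ka(T)$ is at least $\frac12\log T$. Together with (6) and Lemma 4, this gives
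$$\Big(\sum_k\|\Delta\theta_k^N\|^2\Big)^{1/2}\ge\begin{cases}c\sqrt n/\log n,&T\ge1,\\ c\sqrt n\log T,&T\ge n^{20}.\end{cases} \tag{11}$$

The SGD-IE recursion has a slope at index $k$. After epoch $n^{20}$ all margins are positive, so this slope is at least half the input weight. Apply Lemma 1 with the earlier inputs in $b$ and the later ones in $f_k$. The estimate has norm at most $2a_k(n^{20})+\sqrt{2a_k(T)}$. By Lemma 4, the $\ell_2$ norm of this bound over $k$ is at most $C\sqrt n(\log n+\sqrt{\log T})$. With (11), this proves (c).

*Step 2: Linearize along the deletion run.* Define $v$ by the same equations, input and shift at $s_0$ as $\tilde u$, but with tangent slopes taken along the deletion run. The propagators of $v$ are contractions independent of $x_k$. Its total input weight up to time $s\le\sqrt n$ is $\lesssim s$, by Lemmas 4 and 8. Hence (3) gives a factor $1\le R_1\lesssim1$ such that, up to any time $s\in[s_0,\sqrt n]$,
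$$\max_{l\ne k}|x_l^\top v|\le\mu(s):=R_1s/\sqrt n.$$

Let $\mathcal D(s)$ be the integral in Lemma 1 for $v$, over both the discrete and continuous phases. That lemma gives $\mathcal D\lesssim s^2$. Applying it to $v-sd$, with Lemma 7, also gives
$$\mathcal D(s)\lesssim s\,\Theta_k^2,\qquad\Theta_k:=1+\int_{s_0}^{\sqrt n}|q_k-\lambda_k|. \tag{12}$$
By Minkowski's inequality and Lemma 9, $\sum_k\Theta_k^2\lesssim n$.

*Step 3: Compare $u$ and $\tilde u$ with $v$.* In Steps 3 and 4 assume $\mu=\mu(s)\le1/3$. In the continuous phase let $\psi(m)$ mean $\eta e^{s-m}$. In both phases $\chi=-\psi'$ satisfies $|(\log\chi)'|\le1$. For $l\ne k$, let $m_l$ be the margin on the deletion run, and put
$$\zeta_l=x_l^\top v,\quad y_l=x_l^\top(u-v),\quad\chi_l^\circ=\chi(m_l),\quad\chi_l=\chi(m_l+\zeta_l+y_l),\quad Q_l=\max(\chi_l,\chi_l^\circ).$$
The difference $u-v$ starts at zero and obeys (4) with $b=0$ and
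$$c_l=\int_0^1\chi(m_l+\zeta_l+ty_l)\,dt\ge\frac{Q_l}{e(1+|y_l|)},$$
$$|f_l|=|\psi(m_l+\zeta_l)-\psi(m_l)+\chi_l^\circ\zeta_l|\le\chi_l^\circ\zeta_l^2.$$
If $|y_l|\le1$, then $f_l^2/c_l\le2e\mu^2\chi_l^\circ\zeta_l^2$. If $|y_l|>1$, then $Q_l|y_l|\le2e\,c_ly_l^2$, so $f_l^2/c_l\le4e^2\mu^4c_ly_l^2\le c_ly_l^2/2$. Lemma 1 yields
$$\|u-v\|^2+\tfrac12\int\sum_lc_ly_l^2\le2e\mu^2\mathcal D. \tag{13}$$

Put $L_0=1+\log(128/\kappa)$ and define the time-dependent set $\mathcal B=\{l:|y_l|>L_0\}$. The difference $\tilde u-v$ obeys (4) with slopes $\chi_l$ and input $\sum_l(\chi_l^\circ-\chi_l)\zeta_lx_l$. Outside $\mathcal B$, the three slopes $\chi_l,\chi_l^\circ,c_l$ are comparable, and
$$(\chi_l^\circ-\chi_l)^2\zeta_l^2/\chi_l\le C\mu^2(\chi_l^\circ\zeta_l^2+c_ly_l^2).$$
Put the terms in $\mathcal B$ into $b$. Lemma 1 and (13) give
$$\|\tilde u-u\|\le C\mu\sqrt{\mathcal D}+2\int\mu(s')\,\|Q\mathbf 1_{\mathcal B}\|\,ds'. \tag{14}$$

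For $s\le n^{1/5}$, (13) and $\mathcal D\lesssim s^2$ give $\|u-v\|=o(1)$, so $\mathcal B$ is empty. The error is then $\lesssim n^{-1/2}$ in the discrete phase and $\lesssim\Theta_ks^{3/2}/\sqrt n$ afterwards. With (11) and Lemma 5, this proves (b).

*Step 4: Control the exceptional samples.* Let $n^{1/5}/2\le\sigma\le s/2$ and put $\nu=\sigma/\sqrt n$. We claim that
$$\int_\sigma^{2\sigma}\|Q\mathbf 1_{\mathcal B}\|\lesssim\Theta_k\,n^{1/4}. \tag{15}$$
On $\mathcal B$ we have $Q_l\le2e\,c_ly_l^2$. So (12) and (13), applied at time $2\sigma$, give
$$\mathcal E:=\int_\sigma^{2\sigma}\sum_{l\in\mathcal B}Q_l\lesssim\nu^2\sigma\,\Theta_k^2.$$
Set $\tau_0=R_2/(\sigma\nu)$, where $R_2\lesssim1$ is sufficiently large. We use the following fact.

> (∗) If $l\in\mathcal B$ and $Q_l\ge\tau_0$, then in one of the two runs $q_l$ and $\lambda_l$ differ by a factor of at least $4$, and the larger of them is at least $\kappa Q_l/32$.

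To prove it, suppose $q_l=Q_l$; the other case is symmetric. Then $q_l^\circ\le e^{1-L_0}Q_l=\kappa Q_l/128$. If $\lambda_l\le Q_l/4$, use the original run. Otherwise note that $\tau_0\ge R_2/\sqrt n$, so Lemma 2 gives $\lambda_l\le(4/\kappa)\lambda_l^\circ+Q_l/8$. Then $\lambda_l^\circ\ge\kappa Q_l/32$, and we use the deletion run.

Now split $\mathcal B$ by the size of $Q_l$.

*Small values, $Q_l<\tau_0$.* By Cauchy–Schwarz, these contribute at most $\sqrt{\sigma\tau_0\mathcal E}\lesssim\Theta_k\sqrt{\nu\sigma}\le\Theta_kn^{1/4}$.

*Large values, $Q_l\ge\max(\tau_0,\nu)$.* By (∗) and Lemma 9, their Euclidean norm is at most $C\sqrt{\mathcal F+\mathcal F^\circ}\lesssim\sqrt{n/\sigma^3}$. They occur on a set of times of measure at most
$$\min(\sigma,\mathcal E/\nu)\le\sqrt{\sigma\mathcal E/\nu}\lesssim\Theta_k\sigma\sqrt\nu.$$
Their contribution is $\lesssim\Theta_k\sqrt{\nu n/\sigma}=\Theta_kn^{1/4}$.

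*Intermediate values, $Q_l\in[\tau,2\tau)$ with $\tau_0\le\tau\le\nu$.* Take a window of length $\Lambda=R_3(1/\tau+\sqrt\sigma)$ starting at the current time $s'$. Lemma 8 with $\beta=1$ lets us choose $R_3\lesssim1$ so that, in each run, the average of $q_l$ over the window is within $(\kappa/256)(\tau+\lambda_l)$ of $\lambda_l$. Taking $R_2\ge2R_3$ ensures $\Lambda\le\sigma$, so the window ends before time $\sqrt n$.

In the run given by (∗), this average is within $\frac14\max(q_l(s'),\lambda_l)$ of $\lambda_l$. The average is attained somewhere in the window, so $\sqrt{q_l}$ changes there by at least $c\sqrt\tau$. Cauchy–Schwarz gives
$$\tau\le C\Lambda\int_{s'}^{s'+\Lambda}\Big[\big((\sqrt{q_l})'\big)^2+\big((\sqrt{q_l^\circ})'\big)^2\Big].$$
Multiply by $4\tau$, sum over these $l$, and integrate over $s'\in[\sigma,2\sigma]$. By (9) and Lemma 9,
$$\int_\sigma^{2\sigma}\sum_lQ_l^2\le C\tau\Lambda^2(\mathcal F+\mathcal F^\circ)(\sigma)\lesssim\Big(\frac1{\tau\sigma}+\tau\Big)\frac n{\sigma^2}\lesssim\frac{\nu n}{\sigma^2}.$$
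By Cauchy–Schwarz in time, each of the $O(\log n)$ dyadic values of $\tau$ contributes $\lesssim\sqrt{\nu n/\sigma}=n^{1/4}$. This proves (15).

Sum (15) over $\sigma=s/2,s/4,\dots$ in (14). Whenever $\mu(s)\le1/3$, we obtain
$$\|\tilde u-u\|\lesssim\Theta_k\big(s^{3/2}n^{-1/2}+sn^{-1/4}\big)\lesssim\Theta_k\,sn^{-1/4}.$$

*Step 5: All later times.* If $\mu(s)>1/3$, then $\sqrt s\lesssim sn^{-1/4}$. Apply Lemmas 1 and 7 separately to $u-sd$ and $\tilde u-sd$. This gives
$$\|\tilde u-u\|\lesssim sn^{-1/4}+\int_{s_0}^s|q_k-\lambda_k|.$$
The root mean square of the integral over $k$ is at most $C\int\sqrt{\mathcal F/n}\lesssim1+sn^{-3/4}$, by Lemma 9 and the monotonicity of $\mathcal F$.

Thus the RMS error is $\lesssim sn^{-1/4}$ at every $s\ge s_0$. Together with (11), Lemma 5 and part (b), this proves (a). ∎

## F. Proof of Theorem 2

*Step 1: Reduce to entering support vectors.* Fix the data. By Lemmas 5 and 6, $\Delta\theta_k^N/\log T\to w^{-k}-w$, and the margin of sample $l$ in epoch $t$ is $(1+\pi_l+o(1))\log t$. For $l\notin S$ we have $\pi_l>0$, by Lemma 2.

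Every derivative of the logistic loss satisfies $|\ell^{(m)}(y)|\le C_me^{-y}$. A finite-order estimator therefore stays in the span of the $x_l$. In epoch $t$, its coefficient on a non-support vector $x_l$ changes by at most $t^{-1-\pi_l+o(1)}$, so this coefficient stays bounded. The corresponding coefficient of $w^{-k}-w$ is $\lambda_l^{-k}\ge(\xi_l^{-k})_+/4$. Since $\sum_k\|w-w^{-k}\|^2\le4\|\lambda\|^2\le Cn$, (2) gives
$$\liminf_{T\to\infty}\mathrm{Err}(T)^2\ge\frac cn\sum_{l\notin S}\sum_{k\ne l}(\xi_l^{-k})_+^2. \tag{16}$$
It remains to show that the double sum is at least $c\sqrt n$ with probability $1-o(1)$.

*Step 2: Deletions point in many directions.* For a sub-dataset, let $D$ have columns $w-w^{-k}$. Lemma 2 gives $\|D\|_F^2\ge cn$. We claim that $\|D\|_{\rm op}\lesssim n^{1/4}$.

Columns with $k\notin S$ vanish. Let $(\bar x_k)_{k\in S}$ be the dual basis of the support vectors in their span, and put $e=w-w^{-k}-\xi_k\bar x_k=\sum_je_jx_j$. Then

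- $x_k^\top e=0$;
- $x_j^\top e=-\pi_j^{-k}$ for $j\in S\setminus\{k\}$;
- $e_j=-\lambda_j^{-k}$ for $j\notin S$.

These numbers vanish unless $\xi_j$ and $\xi_j^{-k}$ have opposite signs. By Lemma 2, this happens for $\lesssim\sqrt n$ indices, and each number is then $\lesssim n^{-1/2}$. From $\|e\|^2=\sum_je_j\,x_j^\top e$ we get $\|e\|\lesssim n^{-1/4}$. The columns $\xi_k\bar x_k$ form a matrix of operator norm $\lesssim1$, and the remainders have Frobenius norm $\lesssim n^{1/4}$. This proves the claim.

*Step 3: Samples near the margin enter the support.* Let $D_l$ be this matrix for the dataset without $l$. It is independent of $x_l$, and
$$\xi_l^{-k}=\xi_l+(D_l^\top x_l)_k.$$
Condition on a matrix $D_l$ satisfying the two norm bounds. For $x\sim N(0,I_p/p)$, the variable $\|(D_l^\top x)_+\|$ has second moment $\|D_l\|_F^2/(2p)\ge c$. As a function of a standard Gaussian vector, it has Lipschitz constant $\lesssim n^{-1/4}$.

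Gaussian concentration, the upper bound on the density of $x_l$, and a union bound now give a constant $c_1>0$ such that $\|(D_l^\top x_l)_+\|\ge2c_1$ for all $l$, with probability $1-o(1)$. By the triangle inequality, every $l$ with $-c_1/\sqrt n\le\xi_l<0$ contributes at least $c_1^2$ to the double sum in (16).

*Step 4: Count these samples.* We first show that $n-|S|\ge cn$ with probability $1-o(1)$. Put $\varphi(\xi)=\min(1,(-\xi)_+)$ and
$$Y_l=\varphi(\xi_l)-\mathbb E\big[\varphi(\xi_l)\mid x_j,\ j\ne l\big].$$
Define $Y_l^{-k}$ in the same way after deleting $k$. Lemma 2 gives $\mathbb E|Y_l-Y_l^{-k}|=o(1)$. Also $\mathbb E[Y_kY_l^{-k}]=0$, because $Y_l^{-k}$ does not depend on $x_k$. Hence $\mathbb E(\sum_lY_l)^2=o(n^2)$. On the event (2), each conditional expectation is at least $c$, by the lower bound on the density. Chebyshev's inequality gives $n-|S|\ge\sum_l\varphi(\xi_l)\ge cn$.

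Now condition on $S$ and the support vectors, which determine $w$. The remaining records are i.i.d. from the sampling law restricted to $\{x:x^\top w>1\}$, and their gaps are $\xi_l=1-x_l^\top w$. When $\|w\|^2\in[cn,Cn]$, each gap lies in $[-c_1/\sqrt n,0)$ with probability at least $c/\sqrt n$. By the Chernoff bound, at least $c\sqrt n$ of them do so, with probability $1-o(1)$. Step 3 and (16) complete the proof. ∎
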